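# A simpler proof of parallel Hamiltonian simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Hamiltonian simulation applies $e^{-i\mathbf A_qt/N}$ to a quantum state, where $\mathbf A_1,\dots,\mathbf A_Q$ are dense Hermitian matrices and the index $q$ is in superposition. Yu, Gao and Wen proved that this can be done efficiently and based their quantum cross-validation for ridge regression on that theorem. Their proof relies on sparse Hamiltonian simulation and on the error analysis of density matrix exponentiation. We give a self-contained proof that uses neither. After a swap-test circuit with one extra phase gate, the whole family of matrices is represented by one real diagonal matrix, each entry of which takes one query. The theorem then follows from a quadratic identity and a first-order Taylor estimate. The circuit is unitary, and its error is bounded directly in the spectral norm.

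## 1 Introduction

Hamiltonian simulation is one of the oldest applications of quantum computers [1]. Since the linear-systems algorithm of Harrow, Hassidim and Lloyd [2], it has also been a common way for quantum machine learning algorithms to access data. Cross-validation requires many data matrices at once, one for each fold. For this purpose Yu, Gao and Wen (YGW) introduced *parallel Hamiltonian simulation* and proved a running time polylogarithmic in both the size and the number of the matrices [3, Theorem 1].

Several routes to this theorem are available. YGW follow Rebentrost et al. [4], who adapted density matrix exponentiation [5]. They place the entries in a one-sparse matrix, call a sparse simulation algorithm [6], and trace out an auxiliary state after every short step. Qubitization and singular value transformation [7], [8] give better running times through polynomial approximation and quantum signal processing. Berry et al. [9] obtain optimal query bounds through transducers. Randomized product formulas [10] and the Zeno method of Rajabzadeh Dizaji et al. [11] are more elementary, but they start from a sum of terms whose exponentials are already available. For a dense matrix split into one-sparse terms, they still need a sparse simulator.

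In this paper we prove the theorem by exponentiating only a *diagonal* matrix. This simplifies the argument in two respects. First, no simulation subroutine remains: the data enter through one phase gate for each bit returned by the oracle. Second, there are no mixed states, partial traces or success probabilities to analyze. The only approximation is $e^{X}e^{Y}\approx e^{X+Y}$, and we prove the bound that we need for it.

The ingredients have precedents. Cancelling off-diagonal blocks by repeated reflections is the method of unitary kicks [12]. It was applied to Hamiltonian simulation in [11], which together with [4] is the closest earlier work. Orsucci et al. [13] showed that all Hermitian matrices of a given size are compressions of commuting matrices, in the spirit of Naimark's theorem. Spreading a vector over the rows and columns of a matrix is familiar from quantum walks [14]. Up to one-qubit gates, our embedding is that of [9, Eq. (2.2)], where it compresses an operator with entry-dependent $2\times2$ blocks. The swap test is from [15], and the simulation of diagonal matrices by phases is standard [16]. Our contribution is the identity (7) below, in which the fixed phase $e^{i\pi/4}$ lets a diagonal matrix replace those blocks, and the short proof that results from it.

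Our aim is a simpler proof of YGW's bound. We do not improve on the running times of [7]–[9], and we do not reanalyze the other steps of YGW's regression algorithm.

## 2 Review of parallel Hamiltonian simulation

Let $\mathbf A_1,\dots,\mathbf A_Q$ be Hermitian $N\times N$ matrices with entries $A_{q,jk}$. Put $M_{\mathbf A}=\max_{q,j,k}|A_{q,jk}|$ and

$$
\mathbf H=\frac1N\sum_{q=1}^Q|q\rangle\langle q|\otimes\mathbf A_q .
$$

The operation to be implemented is

$$
e^{-it\mathbf H}=\sum_{q=1}^Q|q\rangle\langle q|\otimes e^{-i\mathbf A_qt/N}. \tag{1}
$$

It acts on an *index* register and a *target* register. As in [3], we know $M_{\mathbf A}$ and have an oracle

$$
O_{\mathbf A}:|q,j,k\rangle|z\rangle\mapsto|q,j,k\rangle|z\oplus A_{q,jk}\rangle
$$

that runs in time $\operatorname{polylog}(N^2Q)$. It writes the real and imaginary parts of an entry in fixed-point binary (two's complement), using $b\le\operatorname{polylog}(N^2Q)$ bits in total. One- and two-qubit gates have unit cost.

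Let $E$ be the isometry that appends ancillas in the all-zero state. A circuit $C$ *simulates* (1) *within spectral-norm error* $\epsilon$ if

$$
\|CE-Ee^{-it\mathbf H}\|\le\epsilon. \tag{2}
$$

This covers all superpositions of indices, including their relative phases. It also gives the density-matrix form of the guarantee used in [3], [4]. Indeed, unit vectors at distance at most $\epsilon$ have density matrices at trace-norm distance at most $2\epsilon$, and discarding registers cannot increase that distance.

## 3 Quantum algorithm

We take $N=2^m$ in this section. Other dimensions are handled by padding with zeros (Appendix B). The ancillas are an $m$-qubit *helper* register and one *flag* qubit. We write basis states as $|q,j,k,s\rangle$, in the order index, target, helper, flag. Let $\omega=e^{i\pi/4}$.

### 3.1 Algorithm: alternating phases and reflections

The algorithm is built from three operators.

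The first is a swap-test circuit $W$ without measurement. It applies Hadamard gates to all the ancillas, applies $\operatorname{diag}(1,\omega)$ to the flag, swaps target and helper if the flag is $1$, and applies a second Hadamard gate to the flag. Thus, for $|\psi\rangle=\sum_{q,j}\psi_{qj}|q,j\rangle$,

$$
WE|\psi\rangle=\sum_{q,j,k,s}\frac{\psi_{qj}+(-1)^s\omega\,\psi_{qk}}{2\sqrt N}\,|q,j,k,s\rangle. \tag{3}
$$

The second is the real diagonal matrix $D$ defined by

$$
D|q,j,k,s\rangle=(-1)^sF_{q,jk}|q,j,k,s\rangle,
$$

where

$$
F_{q,jk}=\bar\omega A_{q,jk}+\omega A_{q,kj}=\sqrt2\,\bigl(\operatorname{Re}A_{q,jk}+\operatorname{Im}A_{q,jk}\bigr). \tag{4}
$$

In particular, $\|D\|\le2M_{\mathbf A}$. As in the Hartley transform, adding the real and imaginary parts loses no information, because one is symmetric and the other is antisymmetric.

The third is the reflection $R=2EE^\dagger-I$, which changes the sign of a basis state unless its ancillas are all zero.

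Given a positive integer $n$, set $\delta=t/(2n)$. Start with the ancillas at zero and perform the following round $2n$ times.

1. Apply $W$.
2. Apply $e^{-i\delta D}$.
3. Apply $W^\dagger$.
4. Apply $R$.

The resulting circuit is

$$
C_n=\bigl(R\,W^\dagger e^{-i\delta D}W\bigr)^{2n}. \tag{5}
$$

Its performance is given by the following theorem, which is proved in Appendix A.

**Theorem 1 (Parallel Hamiltonian simulation).** *Let $\mathbf A_1,\dots,\mathbf A_Q$ be Hermitian $N\times N$ matrices accessed through $O_{\mathbf A}$, let $t$ be real, and let $\epsilon>0$. There is a circuit that simulates* (1) *within spectral-norm error $\epsilon$ and runs in time*

$$
O\bigl(M_{\mathbf A}^2t^2\operatorname{polylog}(N^2Q)/\epsilon\bigr).
$$

*More precisely, when $N$ is a power of two,*

$$
\|C_nE-Ee^{-it\mathbf H}\|\le\frac{4M_{\mathbf A}^2t^2}{n}. \tag{6}
$$

As in [3], the factor $M_{\mathbf A}^2t^2/\epsilon$ counts steps and is understood to be rounded up.

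### 3.2 Time complexity of the algorithm

Steps 1, 3 and 4 use $O(m+1)$ gates and no queries.

For step 2, call $O_{\mathbf A}$ to write the bits $z_1,\dots,z_b$ of $A_{q,jk}$ in a work register. By (4), we have $F_{q,jk}=\sum_r\gamma_rz_r$, where $\gamma_r$ is $\sqrt2$ times the signed place value of bit $r$. For each $r$, apply the two-qubit gate

$$
|s,z_r\rangle\mapsto e^{-i\delta(-1)^s\gamma_rz_r}|s,z_r\rangle .
$$

Then call $O_{\mathbf A}$ again to erase the bits. This implements $e^{-i\delta D}$ exactly.

The circuit $C_n$ therefore uses $4n$ queries and $O(n(m+b))$ other gates, for a total time of $O(n\operatorname{polylog}(N^2Q))$. It uses $O(m+b)$ auxiliary qubits, none of which is measured or reset.

By comparison, each step in [3], [4] consumes a fresh auxiliary state and calls a one-sparse simulator. That simulator must identify the invariant pairs $\{|j,k\rangle,|k,j\rangle\}$ and rotate each pair by an angle and about an axis determined by the complex entry. The proof then expands a partial trace and bounds its remainder in the trace norm. Here the simulator is replaced by the $b$ phase gates above, and the error analysis compares two unitary matrices.

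### 3.3 Use in ridge regression

Let $\mathbf X$ be a $p\times d$ design matrix whose rows are divided into equal consecutive folds $S_1,\dots,S_K$. Let $\mathbf X_{-l}$ be $\mathbf X$ with the rows in $S_l$ set to zero. YGW's cross-validation uses (1) with $Q=p$, $N=p+d$ and

$$
\mathbf A_q=\begin{pmatrix}0&\mathbf X_{-l}\\ \mathbf X_{-l}^T&0\end{pmatrix}\qquad(q\in S_l).
$$

An entry of $\mathbf A_q$ is obtained by index arithmetic and $O(1)$ queries to $\mathbf X$. Theorem 1 thus gives the time $O(\|\mathbf X\|_{\max}^2t^2\operatorname{polylog}(p+d)/\epsilon)$ required in [3]. Phase estimation needs this operation controlled on a qubit $c$. That is again a case of Theorem 1, with indices $(c,q)$ and matrices $c\mathbf A_q$.

## 4 Conclusions

We have proved the parallel Hamiltonian simulation theorem for arbitrary complex Hermitian matrices, with its original running time and without invoking any earlier simulation result. A fixed circuit exhibits the Hamiltonian as a block of a conjugated diagonal matrix, and a reflection isolates that block. The index register serves only as an address for the oracle, so the number of matrices has no effect on the error.

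## Appendix A: Proof of Theorem 1

*Proof.* Assume that $N$ is a power of two, and put $B=W^\dagger DW$. This matrix is Hermitian, and $\|B\|\le2M_{\mathbf A}$. We first show that

$$
E^\dagger BE=\mathbf H. \tag{7}
$$

Since $\omega^2+\bar\omega^2=0$, Eq. (4) gives $\omega F_{q,jk}+\bar\omega F_{q,kj}=2A_{q,jk}$. By (3), for every $|\psi\rangle$,

$$
\begin{aligned}
\langle\psi|E^\dagger BE|\psi\rangle
&=\frac1{4N}\sum_{q,j,k}F_{q,jk}\Bigl(|\psi_{qj}+\omega\psi_{qk}|^2-|\psi_{qj}-\omega\psi_{qk}|^2\Bigr)\\
&=\frac1{2N}\sum_{q,j,k}F_{q,jk}\bigl(\omega\,\bar\psi_{qj}\psi_{qk}+\bar\omega\,\bar\psi_{qk}\psi_{qj}\bigr)\\
&=\frac1{2N}\sum_{q,j,k}\bigl(\omega F_{q,jk}+\bar\omega F_{q,kj}\bigr)\bar\psi_{qj}\psi_{qk}
=\langle\psi|\mathbf H|\psi\rangle .
\end{aligned}
$$

This proves (7). Since $RE=E$, it follows that

$$
(RBR+B)E=(R+I)BE=2EE^\dagger BE=2E\mathbf H. \tag{8}
$$

Now compare the unitary matrices

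$$
f(x)=e^{-ixRBR}e^{-ixB},\qquad g(x)=e^{-ix(RBR+B)}\qquad(x\in\mathbb R).
$$

Since $R^2=I$, two rounds of the algorithm equal $f(\delta)$, so $C_n=f(\delta)^n$. By (8) and $2n\delta=t$, we have $g(\delta)^nE=Ee^{-it\mathbf H}$.

The functions $f$ and $g$ have the same value and the same first derivative at $0$. Their second derivatives have norm at most $4\|B\|^2\le16M_{\mathbf A}^2$ everywhere. Taylor's formula therefore gives $\|f(\delta)-g(\delta)\|\le16M_{\mathbf A}^2\delta^2$. Replacing the $n$ unitary factors one at a time, we obtain

$$
\|C_nE-Ee^{-it\mathbf H}\|\le\|f(\delta)^n-g(\delta)^n\|\le16nM_{\mathbf A}^2\delta^2=\frac{4M_{\mathbf A}^2t^2}{n},
$$

which is (6).

If $M_{\mathbf A}t=0$, the empty circuit suffices. Otherwise take $n=\lceil4M_{\mathbf A}^2t^2/\epsilon\rceil$. The error is then at most $\epsilon$, and the count in Section 3.2 gives the stated time. Appendix B removes the restriction on $N$. ∎

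## Appendix B: Padding the dimension

Let $N'$ be the power of two with $N\le N'<2N$. Extend each $\mathbf A_q$ by zeros to size $N'$, and put $t'=tN'/N$. Then

$$
e^{-i(\mathbf A_q\oplus0)t'/N'}=e^{-i\mathbf A_qt/N}\oplus I,
$$

so it suffices to simulate the padded family for time $t'$. Since $|t'|\le2|t|$, this multiplies $n$ by at most $4$.

To implement step 2 for the padded family, compute a bit recording whether $j$ and $k$ both lie in the original range, control the $b$ phase gates on it, and uncompute it. Whatever string the oracle returns outside that range then has no effect. The extra cost is $O(\log N+b)$ gates per round.
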